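# Resolution limits of the kernel polynomial method for Lifshitz edges

Claude

*Autonomous unpublished manuscript*

**Abstract.** Raikov and Beltukov showed that the kernel polynomial method with $N$ moments can reproduce power-law spectral edges while keeping non-negativity and a resolution of order $1/N$. We show that this cannot be extended to flatter edges. For an even weight that decreases towards the edges, resolution of order $1/N$ forces a power-law lower bound on the weight. For every even weight with Lifshitz edges, $-\ln w(x)\simeq\kappa(1-|x|)^{-d/2}$, any damping with a non-negative kernel has root-mean-square resolution at least $cN^{-1/(d+1)}$ and median width at least $cN^{-2/(d+2)}$. Explicit damping factors attain both orders for a family of weights that realizes every $d$ and $\kappa$ and contains a range of Pollaczek weights. The limiting line shape of these kernels is a Lévy stable law of index $(d+2)/(d+1)$. The best constants are not determined.

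**Keywords:** kernel polynomial method, Lifshitz tails, damping factors, non-negative kernels, Pollaczek polynomials

## 1. Introduction

The density of states (DOS) of a large Hermitian matrix is commonly reconstructed from a limited number of its polynomial moments. In the kernel polynomial method (KPM) [1, 2], the result is a weight function multiplied by a damped sum of orthogonal polynomials. The weight fixes the behavior at the spectral edges. The damping factors keep the result non-negative and determine the resolution.

The standard choice is the Chebyshev weight with Jackson damping. Raikov and Beltukov [3] replaced it by the Jacobi weight $(1-x)^\alpha(1+x)^\beta$, which can be matched to power-law edges. In the parameter range of Gasper's positive product formula [4], they found the optimal damping factors. The squared resolution is asymptotic to $j_{\alpha,1}^2/((1+\alpha)N^2)$, where $j_{\alpha,1}$ is the first positive zero of the Bessel function $J_\alpha$. Recent sharp results on Jackson kernels [5] and on spherical filters [6] also concern classical polynomials.

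The prefactor in [3] grows without bound with $\alpha$, which raises the question of edges flatter than any power. Such edges are typical of disordered systems. In $d$ dimensions, the number of states within a distance $u$ of a fluctuation edge behaves as $\exp(-\kappa u^{-d/2})$, which is known as the Lifshitz tail [7, 8].

Orthogonal polynomials for such weights have been studied in detail. Restricted-range inequalities and estimates of the largest zero are found in [9], and our bound on the squared resolution combines estimates of this type with the argument of [3]. Kreimer, Last and Simon [10] related the edge behavior to the recurrence coefficients. Mastroianni and Notarangelo [11] obtained bounded summation processes in suitable weighted norms, without requiring non-negativity.

The usual sources of non-negative kernels are not available here. Under a mild support condition, a positive product formula of hypergroup type characterizes the Jacobi polynomials [12, 13]. They are also the only orthogonal polynomials on a bounded interval that diagonalize a diffusion [14]. Jump processes with polynomial eigenfunctions were studied in [15], but in a non-self-adjoint setting. We know of no earlier determination of the resolution of non-negative damping for Lifshitz edges.

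In this paper we obtain lower bounds for all even Lifshitz weights, and kernels of matching order for an explicit family of them. Section 2 gives the definitions and states the results. In Section 3 we bound the damping factors. In Section 4 we construct non-negative kernels from a reversible jump process. In Section 5 we find the width and the limiting shape of the kernels. Section 6 contains special cases.

## 2. The kernel polynomial method with a general weight

### 2.1. Kernel and resolution

Throughout, $w$ is an even probability density on $[-1,1]$. Its orthonormal polynomials satisfy

$$xp_n=a_{n+1}p_{n+1}+a_np_{n-1},\qquad p_0=1,\quad a_0=0. \tag{1}$$

For real damping factors $g_0=1,g_1,\dots,g_{N-1}$, the approximation of a DOS $\rho$ is

$$\rho_{\rm KPM}(x)=w(x)\int_{-1}^1K_N(x,y)\rho(y)\,dy,\qquad K_N(x,y)=\sum_{n=0}^{N-1}g_np_n(x)p_n(y). \tag{2}$$

A kernel is called non-negative if $K_N\ge0$ on $[-1,1]^2$. In this case $K_N(x,y)w(x)w(y)$ is the probability density of a pair $(x,y)$ whose marginals both equal $w$. We write $\mathbb E$ and $\mathbb P$ for the corresponding expectation and probability.

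The squared resolution, normalized as in [3], is

$$Q=\frac{\mathbb E(x-y)^2}{2\,\mathbb E(1-x^2)}=\frac{a_1^2}{1-a_1^2}\,(1-g_1). \tag{3}$$

Since $Q$ may be dominated by the tails of the kernel, we also consider the width $W$, defined as the median of $|x-y|$.

### 2.2. Lifshitz edges

We call $w$ a *Lifshitz weight* with parameters $d,\kappa>0$ if it is continuous and positive on $(-1,1)$ and

$$-\ln w(1-u)\simeq\kappa u^{-d/2},\qquad u\to0. \tag{4}$$

Here $\simeq$ means that the ratio tends to one, and $d$ need not be an integer. We put

$$\gamma=\frac1{d+1},\qquad s=1+\gamma,\qquad u_n=n^{-2\gamma},\qquad L_n=n^{1-\gamma},\qquad N_*=N^{2/(d+2)}.$$

These scales satisfy

$$L_n=n\sqrt{u_n}=u_n^{-d/2}=n^su_n,\qquad n^su_N=(n/N_*)^s.$$

The letters $c$ and $C$ denote positive constants that may depend on $w$, but not on $n$, $N$ or the damping factors.

### 2.3. Statement of the results

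**(I) The $1/N$ law requires a power-law bound.** Let $w$ be positive and non-increasing on $[0,1)$. Suppose that for some $A\ge1$ and all large $N$ there is a non-negative kernel with $1-g_1\le A/N^2$. Then $w(x)\ge c_A(1-x)^{C\sqrt A}$ on $[0,1)$, where $c_A>0$ and $C$ is an absolute constant.

**(II) Lower bounds.** Let $w$ be any Lifshitz weight and let $N$ be large. Every kernel (2), non-negative or not, satisfies

$$|g_n|\le C\Lambda\,e^{-c(n/N_*)^s},\qquad \Lambda=\int_{-1}^1|K_N(1,y)|\,w(y)\,dy. \tag{5}$$

For a non-negative kernel we have $\Lambda=1$, and

$$Q\ge cN^{-2/(d+1)},\qquad W\ge cN^{-2/(d+2)}. \tag{6}$$

**(III) Matching kernels.** Let $w$ be defined by the recurrence coefficients (15), with $\varphi(t)\simeq Bt^\gamma$ as $t\to\infty$. Then $w$ is a Lifshitz weight, and every pair $d,\kappa$ occurs in this way. The damping factors (24) give a non-negative kernel for every $N\ge2$, with

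$$g_n\ge\tfrac12e^{-C(n/N_*)^s}\ \ (n<N),\qquad Q\le CN^{-2/(d+1)},\qquad W\le CN^{-2/(d+2)}. \tag{7}$$

Moreover, $N_*(\arccos x-\arccos y)$ converges in distribution to a symmetric stable law of index $s$.

By Eq. (5), any damping with bounded $\Lambda$ suppresses all but about $N^{2/(d+2)}$ of the $N$ computed moments.

## 3. Bounds on the damping factors

Let $I_u=[-1+u,1-u]$ with $0<u\le1/2$. A polynomial $q$ of degree at most $n$, where $n\ge1$, satisfies

$$\max_{I_u}|q|\le8n^2\int_{I_u}|q|\,dy,\qquad \max_{[-1,1]}|q|\le e^{2n\sqrt u}\max_{I_u}|q|. \tag{8}$$

The first inequality follows from Markov's bound on $q'$. The second is the extremal growth property of the Chebyshev polynomial $T_n$. We will also use two consequences of orthogonality:

$$1-g_1=\int(1-y)K_N(1,y)w(y)\,dy,\qquad g_n=\int\frac{p_n(y)}{p_n(1)}K_N(1,y)w(y)\,dy. \tag{9}$$

### 3.1. Edges compatible with the $1/N$ law

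Under the assumptions of (I), put $q=K_N(1,\cdot)$ and $u=4A/N^2$. By Eq. (9), the probability density $qw$ has at least half of its mass in $[1-u/2,1]$. Monotonicity of $w$ and Eq. (8) give

$$\frac12\le\frac u2\,w(1-u/2)\max q,\qquad \max q\le\frac{8N^2e^{4\sqrt A}}{w(1-u)}.$$

Hence $w(1-u)\le Dw(1-u/2)$ with $D=32Ae^{4\sqrt A}$.

For every small $v>0$ one can choose $N$ so that $v\le u\le3v/2$. Therefore $w(1-v)\le Dw(1-3v/4)$. Iteration gives $w(1-v)\ge c_Av^{\ln D/\ln(4/3)}$, which proves (I).

The order $\sqrt A$ of the exponent cannot be lowered. For $\alpha=\beta$, the kernels of [3] have $N^2(1-g_1)\to2j_{\alpha,1}^2$, which is of order $\alpha^2$ for large $\alpha$.

### 3.2. Polynomials near a Lifshitz edge

Now let $w$ be a Lifshitz weight and let $n$ be large. For small $u$, we have $w\ge\exp(-2\kappa u^{-d/2})$ on $I_u$ and $w\le\exp(-\frac\kappa2u^{-d/2})$ outside $I_u$. Equation (8) with $u=u_n$ then shows that every polynomial $q$ of degree at most $2n$ satisfies

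$$\max_{[-1,1]}|q|\le e^{C_0L_n}\int|q|w\,dy,\qquad \int_{|y|\ge1-6\epsilon u_n}|q|w\,dy\le e^{-L_n}\int|q|w\,dy. \tag{10}$$

The second inequality follows from the first once $\epsilon\le1/6$ is fixed so that $\frac\kappa2(6\epsilon)^{-d/2}\ge C_0+1$. We use Eq. (10) to show that $|p_n|$ falls off rapidly on moving inwards from the edges.

*The largest zero.* Let $x_1>\dots>x_n$ be the zeros of $p_n$. For $q=(p_n(y)/(y-x_1))^2$, orthogonality gives $\int(1-y)qw\,dy=(1-x_1)\int qw\,dy$. By Eq. (10), $1-x_1\ge3\epsilon u_n$.

Let $\mathbf J$ be the $n\times n$ Jacobi matrix, whose eigenvalues are the $x_k$. By Eq. (1), the matrix $z-\mathbf J$ maps the vector $(p_0(z),\dots,p_{n-1}(z))$ to $(0,\dots,0,a_np_n(z))$. Since $a_n\le1$, the first vector has norm at most $p_n(z)/(z-x_1)$ for $z>x_1$. The Cauchy–Schwarz inequality now gives, for $\deg q\le n$,

$$|q(z)|\le Cu_n^{-1}p_n(z)\Big(\int q^2w\,dy\Big)^{1/2},\qquad 1-\epsilon u_n\le z\le1. \tag{11}$$

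*The value at the edge.* Take $q(y)=T_n(y/(1-6\epsilon u_n))$. Equation (10), applied to $q^2$, gives $\int q^2w\,dy\le2$, while $q(1)\ge\frac12\exp(\sqrt{6\epsilon}\,L_n)$. By Eq. (11), there is $c_1>0$ such that

$$p_n(1)\ge e^{c_1L_n}. \tag{12}$$

*The slope at the edge.* Put $U=Mu_n$, where $M$ is a large constant. Applying Eq. (8) to $p_n^2$, we obtain

$$\max_{I_U}p_n^2\le32n^2\exp(2\kappa M^{-d/2}L_n)\le e^{c_1L_n}.$$

Together with Eq. (12), this gives for $1\le v\le2$

$$\sum_{k=1}^n\ln\Big|1-\frac{vU}{1-x_k}\Big|=\ln\frac{|p_n(1-vU)|}{p_n(1)}\le-\frac{c_1}2L_n.$$

The function $t\mapsto\int_1^2\ln|1-vt|\,dv$ is continuous, is $O(t)$ at zero, and is non-negative for $t\ge2$. It is therefore at least $-Ct$ for all $t>0$. Integrating the last inequality over $v$, we find

$$\sum_{k=1}^n\frac1{1-x_k}\ge\frac{cL_n}{u_n}=cn^s.$$

For $0\le u\le2\epsilon u_n$, all factors of $p_n(1-u)/p_n(1)=\prod_k(1-u/(1-x_k))$ are positive. Hence

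$$0<p_n(1-u)\le e^{-cn^su}p_n(1),\qquad 0\le u\le2\epsilon u_n. \tag{13}$$

*The rest of the interval.* For $0\le y\le1/2$, Eqs. (8) and (12) give $|p_n(y)|\le Cn\le e^{-cL_n}p_n(1)$.

For $1/2\le y\le1-2\epsilon u_n$, put $z=1-\epsilon u_n$ and $t=y/z$, so that $1/2\le t\le1-\epsilon u_n$. By Eq. (4), for every $0<\eta<\kappa$,

$$\big|\ln w(x)+\kappa(1-|x|)^{-d/2}\big|\le\eta(1-|x|)^{-d/2}+C_\eta.$$

Consequently $\ln(w(x)/w(tx))\le2\eta(1-t)^{-d/2}+2C_\eta$ for all $|x|<1$. Since $\eta$ is arbitrary, $w(x)\le e^{o(L_n)}w(tx)$ uniformly in $x$ and $t$. Thus $q(x)=p_n(tx)$ satisfies $\int q^2w\,dx\le e^{o(L_n)}$. Equations (11) and (13) give

$$|p_n(y)|=|q(z)|\le e^{o(L_n)}p_n(z)\le e^{-cL_n}p_n(1).$$

Combining the three ranges and using parity, we conclude that for $n\ge n_0$,

$$|p_n(y)|\le p_n(1)\exp\big(-cn^s\min(1-|y|,u_n)\big),\qquad -1\le y\le1. \tag{14}$$

### 3.3. Consequences for the kernel

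Apply Eq. (10), with $N$ in place of $n$, to $q=K_N(1,\cdot)$. The measure $|q|w\,dy$ has total mass $\Lambda$, of which at most $\Lambda e^{-L_N}$ lies within $6\epsilon u_N$ of the edges. For $n_0\le n<N$, Eqs. (9) and (14) give

$$|g_n|\le\Lambda\big(e^{-cn^su_N}+e^{-L_N}\big).$$

Since $n^su_N\le L_N$, this is Eq. (5). The finitely many $n<n_0$ are covered by increasing $C$.

For a non-negative kernel, Eq. (9) also gives $1-g_1\ge3\epsilon u_N$, which is the bound on $Q$ in Eq. (6). The bound on $W$ is proved in Section 5.2.

## 4. Non-negative kernel of optimal order

### 4.1. The weights

A Bernstein function is a continuous non-negative function on $[0,\infty)$ with a completely monotone derivative. Let $\varphi$ be any unbounded Bernstein function with $\varphi(0)\varphi(1)=1$. We define the polynomials by Eq. (1) with

$$4a_n^2=1-v_n,\qquad v_n=\frac1{\varphi(n)\varphi(n+1)},\qquad n\ge0. \tag{15}$$

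Then $a_0=0$, and $a_n$ increases strictly to $1/2$. As shown in Appendix A, the orthogonality measure has an even density $w$ on $[-1,1]$ that is continuous and positive in the interior, and

$$\max_{[-1,1]}|p_n|\le(n+1)e^{E_n},\qquad E_n=\sum_{k=1}^n\operatorname{artanh}\sqrt{v_k}=o(n). \tag{16}$$

It is also shown there that for $\varphi(t)\simeq Bt^\gamma$ the density $w$ is a Lifshitz weight, with

$$\kappa=2^{1-d/2}B^{-(d+1)}\int_0^1\sqrt{t^{-2\gamma}-1}\,dt. \tag{17}$$

The functions $\varphi'$ and $1/\varphi$ are completely monotone, and products of completely monotone functions are completely monotone [16]. By Bernstein's theorem, there are finite positive measures $\nu$ and $\mu$ on $(0,1]$ such that

$$v_n=\int z^n\,d\nu(z),\qquad \varphi(n+1)-\varphi(n)=\int z^n\,d\mu(z),\qquad n\ge0. \tag{18}$$

The measure $\nu$ has mass one. It has no atom at $z=1$, because $v_n\to0$.

### 4.2. A summation identity and the Poisson kernel

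Put $P_n=p_n(x)p_n(y)$ and $S_n^\pm=a_n\big(p_n(x)p_{n-1}(y)\pm p_{n-1}(x)p_n(y)\big)$, with $S_0^\pm=0$. Direct substitution of Eq. (1) gives

$$(x\pm y)P_n=S^\pm_{n+1}\pm S^\pm_n,$$

$$(x+y)(S^+_{n+1}-S^+_n)-(x-y)(S^-_{n+1}+S^-_n)=4a_{n+1}^2P_{n+1}-4a_n^2P_{n-1}.$$

For a sequence $h_n$, write $[h_n]=\sum_{n\ge0}h_nP_n$. We regard this as a formal series, to be integrated term by term against a polynomial times $w(x)w(y)$. Only finitely many terms contribute to each such integral.

Suppose that three sequences satisfy

$$h_n-h_{n-1}=f_n+f_{n-1},\qquad f_n-f_{n-1}=e_n+e_{n-1},\qquad n\ge1.$$

Summation by parts gives

$$(x-y)[h_n]=-\sum_{n\ge0}f_n(S^-_{n+1}+S^-_n),\qquad (x+y)[e_n]=-\sum_{n\ge0}f_n(S^+_{n+1}-S^+_n).$$

Therefore

$$(x+y)^2[e_n]-(x-y)^2[h_n]=\big[4a_{n+1}^2f_{n+1}-4a_n^2f_{n-1}\big]. \tag{19}$$

The value of $f_{-1}$ is irrelevant, since $a_0=0$.

We first apply this identity to the Poisson kernel $\Pi_r=[r^n]$ with $0\le r<1$. By Eq. (16), this series converges uniformly, so the result holds pointwise. Take $h_n=(1+r)^2r^n$, $f_n=-(1-r^2)r^n$ and $e_n=(1-r)^2r^n$. After multiplication by $-r$ and use of Eq. (15), Eq. (19) becomes

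$$\Delta_r\Pi_r=(1-r^2)\big[r^n(v_n-r^2v_{n+1})\big]=(1-r^2)\int(1-r^2z)\,\Pi_{rz}\,d\nu(z), \tag{20}$$

where

$$\Delta_r=(1-r^2)^2+r(1+r)^2(x-y)^2-r(1-r)^2(x+y)^2.$$

Fix $x,y\in[-1,1]$. The function $r\mapsto\Pi_r(x,y)$ is continuous and equals one at $r=0$. If it had a first zero, the left side of Eq. (20) would vanish there while the right side would be positive. Thus $\Pi_r(x,y)>0$ for all $0\le r<1$.

### 4.3. Exponential damping

The Poisson factors $r^n$ decay too slowly to be truncated at the required cost. We replace the exponent $n$ by

$$\lambda_n=\sum_{k=1}^n\big(\varphi(k)+\varphi(k+1)\big),\qquad\lambda_0=0. \tag{21}$$

In Eq. (19) take

$$h_n=\lambda_n,\qquad f_n=\varphi(n+1),\qquad e_n=\int\frac{z^{n+1}}{1+z}\,d\mu(z).$$

These sequences satisfy the required relations by Eq. (18). The choice (15) gives $v_{n+1}\varphi(n+2)=v_n\varphi(n)$, so the terms containing $v$ cancel on the right side:

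$$4a_{n+1}^2f_{n+1}-4a_n^2f_{n-1}=\varphi(n+2)-\varphi(n)=\int z^n(1+z)\,d\mu(z).$$

As a result,

$$-(x-y)^2[\lambda_n]=\int\frac{(1+z)^2-z(x+y)^2}{1+z}\,\Pi_z\,d\mu(z). \tag{22}$$

The numerator is at least $(1-z)^2$ on $[-1,1]^2$. Each $\Pi_z(x,y)w(x)w(y)\,dx\,dy$ is a probability measure, understood for $z=1$ as the measure $w(x)\,dx$ on the diagonal. Hence the right side of Eq. (22), multiplied by $w(x)w(y)$, is a finite positive measure $J$.

For real $q\in L^2(w)$ with expansion coefficients $\hat q_n$, put $\mathcal E(q)=\sum_n\lambda_n\hat q_n^2\in[0,\infty]$. When $q$ is a polynomial, we integrate Eq. (22) against its squared divided difference, which is a polynomial in $x$ and $y$. Since $\lambda_0=0$, this gives

$$\mathcal E(q)=\frac12\int\Big(\frac{q(x)-q(y)}{x-y}\Big)^2dJ(x,y).$$

Let $\chi_j$ be the Bernstein polynomials of the function $|t|$ on an interval containing the range of $q$. They converge uniformly and satisfy $|\chi_j'|\le1$ there, so $\mathcal E(\chi_j\circ q)\le\mathcal E(q)$. By Fatou's lemma, $\mathcal E$ is lower semicontinuous on $L^2(w)$. Therefore $\mathcal E(|q|)\le\mathcal E(q)$ for polynomials. Taking partial sums extends this to all real $q\in L^2(w)$.

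The first Beurling–Deny criterion [17, Theorem XIII.50] states that a non-negative self-adjoint operator whose quadratic form has this property generates a positivity-preserving semigroup. Here the kernel of the semigroup is continuous, by Eq. (16) and $\lambda_n\ge cn$. Thus

$$\sum_{n=0}^\infty e^{-t\lambda_n}p_n(x)p_n(y)\ge0,\qquad t>0,\quad -1\le x,y\le1. \tag{23}$$

### 4.4. The damping factors

It remains to truncate the series. We set $g_0=1$ and

$$g_n=\frac{e^{-t_N\lambda_n}}{1+N^{-2}}\quad(1\le n<N),\qquad t_N=\frac{2E_N+5\ln(N+1)}{\lambda_N}. \tag{24}$$

The numerator of $t_n$ is concave in $n$, the denominator is convex, and both vanish at $n=0$. Hence $t_n$ is non-increasing. For $n\ge N$, Eq. (16) gives

$$e^{-t_N\lambda_n}|p_n(x)p_n(y)|\le e^{-t_n\lambda_n}(n+1)^2e^{2E_n}=(n+1)^{-3}.$$

The terms with $n\ge N$ in Eq. (23), taken at $t=t_N$, therefore sum to less than $N^{-2}$ in absolute value. It follows that

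$$(1+N^{-2})K_N(x,y)=N^{-2}+\sum_{n=0}^{N-1}e^{-t_N\lambda_n}p_n(x)p_n(y)\ge0.$$

Thus the kernel is non-negative for every $N\ge2$. All its damping factors can be computed with $O(N)$ elementary operations and evaluations of $\varphi$.

## 5. Asymptotic behavior

### 5.1. Asymptotics of the damping factors

Let $\varphi(t)\simeq Bt^\gamma$. Then

$$E_n\simeq\frac{n^{1-\gamma}}{(1-\gamma)B},\qquad \lambda_n\simeq\frac{2B}{s}\,n^s,\qquad t_N\simeq\frac{d+2}{dB^2}\,N^{-2/(d+1)}.$$

This gives the bounds on $g_n$ and $Q$ in Eq. (7). More precisely, $Q\simeq a_1^2\lambda_1t_N/(1-a_1^2)$. If $n/N_*\to\tau>0$, then

$$g_n\to g(\tau)=\exp\Big(-\frac{2(d+1)}{dB}\,\tau^s\Big). \tag{25}$$

The approximation is also accurate relative to $w$ all the way to the edges. Let $\rho=Fw$ with $F\in C^2[-1,1]$. Under the density $K_N(x,y)w(y)$, the variable $y-x$ has mean $-(1-g_1)x$ and mean square $2(1-g_1)x^2+(1-g_2)(a_1^2-x^2)$. Taylor's formula gives

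$$|\rho_{\rm KPM}(x)-\rho(x)|\le C\|F\|_{C^2}\,N^{-2/(d+1)}\,w(x),\qquad -1<x<1.$$

No other non-negative kernel (2) improves this order. Indeed, for $F=1+x/2$ the error equals $(1-g_1)|x|w(x)/2$, and Eq. (6) applies.

### 5.2. Asymptotics of the kernel

Let $w$ again be an arbitrary Lifshitz weight, and consider any sequence of non-negative kernels. Then $|g_n|=|\mathbb E\,p_n(x)p_n(y)|\le1$. For $\Theta=\arccos x-\arccos y$ and real $k$,

$$\mathbb E\,e^{ik\Theta}=\sum_{n<N}g_n\omega_n(k),\qquad \omega_n(k)=\Big|\int e^{ik\arccos x}p_n(x)w(x)\,dx\Big|^2. \tag{26}$$

By Parseval's identity, $\sum_{n\ge0}\omega_n(k)=1$. We claim that for every $0<\eta<1$,

$$\sum_{|n-k|>\eta k}\omega_n(k)\to0,\qquad k\to+\infty. \tag{27}$$

Put $\tilde w(\theta)=w(\cos\theta)\sin\theta$. We use test functions $\chi$ with compact support in $(0,\pi)$ whose Fourier transforms are $O(\exp(-c_\chi|\xi|^{1-\gamma/2}))$ for some $c_\chi>0$. Compactly supported mollifiers with this decay exist [18]. Hence the constant $1$ can be approximated in $L^2(\tilde w)$ both by functions $\chi$ and by functions $\chi/\tilde w$.

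Consider first $n>(1+\eta)k$. The cosine coefficients of $\chi(\theta)e^{ik\theta}$ with these indices have absolute sum $o(1)$. So this function is uniformly within $o(1)$ of a polynomial in $\cos\theta$ of degree at most $(1+\eta)k$. This part of the sum (27) therefore has upper limit at most $\|1-\chi\|^2_{L^2(\tilde w)}$, which is arbitrarily small.

For $n<(1-\eta)k$, let $q$ be a complex polynomial of degree less than $(1-\eta)k$ with $\int|q|^2w\,dx=1$. By Eq. (10), the Fourier coefficients of $q(\cos\theta)$ are at most $\exp(Ck^{1-\gamma})$ in absolute value. Writing $\tilde w=(\tilde w-\chi)+\chi$, we obtain

$$\Big|\int_0^\pi e^{ik\theta}q(\cos\theta)\tilde w\,d\theta\Big|\le\|1-\chi/\tilde w\|_{L^2(\tilde w)}+C_\chi k\exp\big(Ck^{1-\gamma}-c_\chi(\eta k)^{1-\gamma/2}\big).$$

The last term tends to zero, and the first is arbitrarily small. The supremum of the left side over $q$ is the square root of the remaining part of the sum. This proves Eq. (27).

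*Lower bound on the width.* Let $\Phi_N(\tau)=\mathbb E\,e^{i\tau N_*\Theta}$, which is even in $\tau$. Equations (5), (26) and (27) give $\limsup_N|\Phi_N(\tau)|\le Ce^{-c|\tau|^s}$ for $\tau\ne0$. For $h>0$, the Fejér integral gives

$$\mathbb P(N_*|\Theta|\le h)\le2\,\mathbb E\Big(\frac{\sin(N_*\Theta/2h)}{N_*\Theta/2h}\Big)^2=2h\int_{-1/h}^{1/h}(1-h|\tau|)\Phi_N(\tau)\,d\tau.$$

By Fatou's lemma, the upper limit of this probability is at most $Ch$.

Choose $\delta>0$ so that $w$ has mass at most $1/8$ outside $I_\delta$. For $x,y\in I_\delta$ we have $|x-y|\ge\sqrt\delta\,|\Theta|$. Thus, for a small fixed $h$,

$$\limsup_{N\to\infty}\mathbb P\big(|x-y|\le h\sqrt\delta/N_*\big)\le\frac14+Ch<\frac12.$$

The sequence of kernels was arbitrary, so $W\ge h\sqrt\delta/N_*$ for all non-negative kernels and all large $N$. This completes the proof of (II).

*Limiting shape.* For the damping factors (24), Eqs. (25)–(27) give $\Phi_N(\tau)\to g(|\tau|)$. By Lévy's continuity theorem, $N_*\Theta$ converges to the symmetric stable law with this characteristic function. Since $|x-y|\le|\Theta|$, we also obtain $W\le C/N_*$.

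The limit law has infinite variance, in agreement with the fact that $\sqrt Q$ is much larger than $W$.

## 6. Special cases

For $b>0$, the function $\varphi(t)=(t+b)^\gamma/(b(b+1))^{\gamma/2}$ satisfies the conditions of Section 4.1. It gives

$$4a_n^2=1-\left(\frac{b(b+1)}{(n+b)(n+b+1)}\right)^{1/(d+1)}. \tag{28}$$

The constant $B=(b(b+1))^{-\gamma/2}$ takes every positive value. By Eq. (17), every pair $d,\kappa$ occurs, which completes the proof of (III). The optimal orders in the physical dimensions are as follows.

| $d$ | Resolution $\sqrt Q$ | Width $W$ | Stable index $s$ |
|---|---|---|---|
| 1 | $N^{-1/2}$ | $N^{-2/3}$ | $3/2$ |
| 2 | $N^{-1/3}$ | $N^{-1/2}$ | $4/3$ |
| 3 | $N^{-1/4}$ | $N^{-2/5}$ | $5/4$ |

Setting $d=0$ in Eq. (28) gives the Jacobi polynomials with $\alpha=\beta=b+1/2$. In this case $\mu$ is an atom at $z=1$ and $\lambda_n=Bn(n+2\alpha+1)$. The form becomes $\mathcal E(q)=B\int(1-x^2)q'^2w\,dx$, so Eq. (23) reduces to the positivity of the Jacobi heat kernel.

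For $d=1$, the construction also covers classical weights. The symmetric Pollaczek polynomials [19, Section 5.4] have

$$w(\cos\theta)\propto(\sin\theta)^{2\ell-1}e^{(2\theta-\pi)\zeta\cot\theta}\,|\Gamma(\ell+i\zeta\cot\theta)|^2,\qquad 4a_n^2=\frac{n(n+2\ell-1)}{(n+m)(n+m-1)},$$

where $m=\ell+\zeta$. Assume $0<\zeta\le\ell$ and $m>1$, and put $b=m(m-1)/(2\zeta)$. Then Eq. (15) holds with

$$\varphi(t)=\frac{t+m-1}{2\sqrt\zeta}\,\frac{\Gamma\big(\frac{t+b}2\big)}{\Gamma\big(\frac{t+b+1}2\big)}=\frac1{\sqrt{\pi\zeta}}\sum_{k=0}^\infty\frac{(1/2)_k}{k!}\,\frac{t+m-1}{t+b+2k}.$$

The series follows from the beta integral. Each term is a Bernstein function because $0<m-1\le b$, and hence so is $\varphi$. Since $\varphi(t)\simeq\sqrt{t/(2\zeta)}$, statement (III) applies with $\kappa=\sqrt2\,\pi\zeta$. For these Pollaczek weights, the minimum of $Q$ over non-negative kernels is of order exactly $1/N$.

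## 7. Conclusion

The $1/N$ resolution obtained in [3] does not extend to even weights that decrease towards the edges faster than every power. For all even Lifshitz weights, non-negative kernels have $\sqrt Q\ge cN^{-1/(d+1)}$ and $W\ge cN^{-2/(d+2)}$. The damping factors (24) attain both orders simultaneously for the weights (15) with $\varphi(t)\simeq Bt^{1/(d+1)}$, and they produce a stable line shape.

These bounds describe the cost of matching the edges through the weight in Eq. (2). They do not restrict the Chebyshev KPM, which keeps its resolution but does not reproduce the tails, or reconstructions that are not of the form (2). We have not determined the best constants, or whether every Lifshitz weight admits kernels of the optimal order.

## Appendix A. Properties of the weights

We use the following results of [10, Theorems 1.1 and 3.1, Lemma 3.5], rescaled to $[-1,1]$. Let $a_n$ increase strictly to $1/2$. Then the orthogonality measure is $w(x)\,dx$ on $[-1,1]$, with $w$ even, and continuous and positive in the interior. For $x$ close to $1$, let $n(x)$ be the number of indices $j\ge1$ with $2a_j\le x$, and put $G_n(x)=\sum_{j=1}^n\operatorname{arcosh}(x/2a_j)$. Then

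$$p_n(x)\le(n+1)e^{G_n(x)},\qquad n<n(x), \tag{A.1}$$

$$-\ln w(x)=2G_{n(x)}(x)+O\Big(\ln\frac{n(x)}{a_{n(x)+2}-a_{n(x)+1}}\Big). \tag{A.2}$$

Letting $x\to1$ in Eq. (A.1) gives $p_n(1)\le(n+1)e^{E_n}$. To bound $p_n$ on the whole interval, put $q_n=2^na_1\cdots a_np_n$. These polynomials satisfy $q_{n+1}=2xq_n-q_{n-1}+v_nq_{n-1}$, and therefore

$$q_n=U_n+\sum_{k=1}^{n-1}v_k\,U_{n-1-k}\,q_{k-1},$$

where $U_n$ are the Chebyshev polynomials of the second kind. Since $v_k\ge0$ and $|U_j(x)|\le U_j(1)$, induction gives $|q_n(x)|\le q_n(1)$ on $[-1,1]$. This proves Eq. (16).

Now let $\varphi(t)\simeq Bt^\gamma$ and $x=1-u$. Then $1-2a_j\simeq1/(2B^2j^{2\gamma})$, so $n(x)\simeq(2B^2u)^{-(d+1)/2}$. For large $n$, concavity gives

$$\varphi(n+2)-\varphi(n)\ge\frac2n\big(\varphi(2n)-\varphi(n)\big)\ge cn^{\gamma-1}.$$

Hence $a_{n+1}-a_n\ge cn^{-1-2\gamma}$, and the error term in Eq. (A.2) is $O(\ln(1/u))$.

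If $j/n(x)\to t\in(0,1)$, then $\operatorname{arcosh}(x/2a_j)/\sqrt{2u}\to\sqrt{t^{-2\gamma}-1}$. This ratio is bounded by $C(j/n(x))^{-\gamma}$. Dominated convergence gives

$$G_{n(x)}(x)\simeq n(x)\sqrt{2u}\int_0^1\sqrt{t^{-2\gamma}-1}\,dt,$$

which yields Eq. (4) with the constant (17).
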